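# The Width of a Network from Random Walks on Its Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-width corrections to a neural network are usually expanded in $1/n$, where $n$ is the number of neurons per layer. We ask what replaces $n$ when the network is sparse, irregular, or has unequal weight variances. For smooth networks of bounded depth on any directed acyclic graph, we bound every connected correlation function of order $2k$ by the expected number of neurons shared by $k$ independent backward random walks. Under a mild condition on the activation, the bound is attained for every $k$ and every graph. Collisions of two walks determine the variance of the Neural Tangent Kernel up to constants, and collisions of three bound its motion during training. For multilinear models with arbitrary weight sharing, we obtain the width from operator norms of the coefficient tensor.

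## 1 Introduction

Dyer and Gur-Ari [1] proposed a single scaling rule for a large family of observables of wide networks. Let $f(x)$ be the output of a network whose parameters $\theta$ are independent standard Gaussians. A *correlation function* is the expectation of a product of derivative tensors $\nabla^k f(x)$, with their indices contracted in pairs. Examples are the moments of $f$, of the Neural Tangent Kernel (NTK) $\Theta(x,x')=\nabla f(x)\cdot\nabla f(x')$ [2], and of the time derivatives of $\Theta$.

The contractions group the $m$ tensors into connected clusters. If $n_e$ clusters have even size and $n_o$ have odd size, the conjecture of [1] reads
$$C=O(n^{s_C}),\qquad s_C=n_e+\frac{n_o}{2}-\frac m2 . \tag{1}$$

The exponent in (1) depends only on the contractions, so the architecture enters through the single number $n$. For a fully connected network the meaning of $n$ is clear. For a pruned network, or one in which some neurons receive much more weight than others, the number of neurons, the in-degree and the minimal cut can all be different. Does such an architecture have a width at all, meaning one number that can be inserted in (1) for all correlation functions? If so, how is it read off?

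The answer comes from a random walk. Start at the output and step backwards, choosing each edge with probability equal to the variance of its weight. Let $\pi(u)$ be the probability of visiting the hidden unit $u$. Then the width is $1/\max_u\pi(u)$. More precisely, the factor $n^{1-k}$ carried by a connected correlation function of $2k$ tensors becomes $\sum_u\pi(u)^k$.

**Our contribution.**

1. We prove this rule for every directed acyclic graph of bounded depth, every variance profile, and every smooth activation with polynomially bounded derivatives. The constants do not depend on the graph or the variances.
2. We prove matching lower bounds. These give necessary and sufficient conditions for the variance of the NTK to vanish, and for its fluctuations to be asymptotically Gaussian.
3. We bound the motion of the NTK during training. Its mean and its typical size, both $O(1/n)$ for a uniform network, are governed by different quantities in general.
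4. We determine the width of every multilinear model, allowing arbitrary weight sharing.

**Limitations of our approach.** The constants depend on the depth, the weights are Gaussian, and ReLU is excluded. For non-linear activations each edge carries its own weight, so weighted skip connections are allowed but identity skips and shared weights are not. The training results concern a fixed time horizon.

**Related work.** The closest result for general graphs is due to Zhu, Liu and Belkin [3]. They take the width to be the minimal in-degree $\Delta$ beyond the first layer, and bound the Hessian norm on a ball, and hence the change of the kernel, by $\tilde O(\Delta^{-1/2})$. With their normalization our width is at least $\Delta/(d+1)$ at depth $d$, and it can diverge while $\Delta=2$. On a fixed time horizon our bound on the change of the kernel is the inverse of this width, with no square root.

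For fully connected networks our bound specializes to (1). The published proofs of (1) known to us cover the special cases in [1] and polynomial activations [4]; see [5] for convolutional networks and [6] for a related genus expansion. In the fully connected setting, Hanin [7] bounded the cumulants of the output by conditioning on earlier layers, an idea we use, and Huang and Yau [8] obtained the $1/n$ rate for the kernel. Hanin and Nica [9] computed moments of the NTK of fully connected ReLU networks by counting collisions of paths. Their parameter $\sum_l1/n_l$ is our two-walk quantity for that graph. Unequal variances in one hidden layer are studied in [10].

Section 2 states the bounds on correlation functions, Section 3 treats training, and Section 4 treats multilinear models. The longer proofs are in the Appendices.

## 2 Correlation functions on a general graph

### 2.1 Notation

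**Definition 1.** An *architecture* of depth at most $d$ is a finite directed acyclic graph, in which an edge $(v,u)$ means that $v$ reads from $u$.

- Vertices that read from nothing are *inputs*. There is one *output* $o$, from which every vertex can be reached.
- The other vertices form the non-empty set $\mathcal U$ of *hidden units*. No directed path contains more than $d$ of them.
- Each edge has a variance $p_{vu}>0$, and $\sum_u p_{vu}=1$ whenever $v$ is not an input.

The parameters $\theta=(w_{vu})$ are independent standard Gaussians. A data point $x$ assigns a bounded value $h_u=x_u$ to each input $u$; a bias is an input fixed to 1. The network is
$$z_v=\sum_u\sqrt{p_{vu}}\,w_{vu}h_u,\qquad h_v=\sigma(z_v),\qquad f(x)=z_o . \tag{2}$$

We call a function *tame* if it is smooth and it and each of its derivatives grow at most polynomially. Throughout, $\sigma$ is tame. The positive constants $K,c$ may change from line to line. They depend on $d$, $\sigma$, the bound on the inputs, and the contraction pattern under discussion, but never on the graph or the variances.

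**Definition 2.** A *cluster* $F$ is a connected, fully contracted product of tensors $\nabla^{k_a}f(x_a)$ with $k_a\ge0$. Its *size* is the number of tensors. Two indices of the same tensor may be contracted with each other. We also allow an index to be contracted with $\theta$ itself.

Thus $f(x)$ is a cluster of size 1 and $\Theta(x,x')$ is a cluster of size 2. For the Hessian $H=\nabla^2f(x)$, the trace $\operatorname{Tr}H^{m}$ is a cluster of size $m$. A correlation function is an expectation $C=\mathbb E[F_1\cdots F_j]$ of clusters. Its connected part is the joint cumulant $\kappa(F_1,\dots,F_j)$.

**Definition 3.** The *backward walk* starts at $o$, steps from $v$ to $u$ with probability $p_{vu}$, and stops at an input. Let $\pi(u)$ be the probability that it visits $u$, and set
$$\beta_k=\sum_{u\in\mathcal U}\pi(u)^k,\qquad n_*=\frac1{\max_{u\in\mathcal U}\pi(u)} .$$

The number $\beta_k$ is the expected number of hidden units visited by all of $k$ independent walks. Since $\beta_1\le d$,
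$$n_*^{-k}\le\beta_k\le d\,n_*^{1-k}. \tag{3}$$

### 2.2 Asymptotic bounds from random walks

**Theorem 1.** Let $F_1,\dots,F_j$ be clusters of total size $m$. Their joint cumulant vanishes if $m$ is odd, and is at most $K$ in absolute value if $m=2$. If $m=2k\ge4$, then
$$|\kappa(F_1,\dots,F_j)|\le K\beta_k .$$

With one hidden layer the reason is simple. A cluster is a sum of independent contributions, one from each unit, and each tensor contributes a factor $\sqrt{\pi(u)}$. In a deep network the units are dependent. In a sparse one the variance of a pre-activation, given the earlier layers, does not even concentrate, so there is no Gaussian limit to expand around. Appendix A uses an exact finite expansion instead.

**Corollary 1.** Every correlation function satisfies $|C|\le Kn_*^{s_C}$.

*Proof.* Expand $C$ in cumulants, as a sum over partitions of the clusters. Only partitions whose blocks all have even total size contribute, and these have at most $n_e+n_o/2$ blocks. A block of size $2k$ is at most $Kn_*^{1-k}$ by Theorem 1 and (3). Multiply these bounds and use $n_*\ge1$. ∎

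Call $\sigma$ *non-degenerate* if $\sigma'(0)\ne0$ and either $\sigma$ is bounded or $\liminf_{z\to+\infty}|\sigma'(z)|>0$. This includes the linear, tanh, erf, sigmoid, softplus and GELU activations.

**Theorem 2.** Let $\sigma$ be non-degenerate, let $|x_u|=1$ for every input $u$, and write $\Theta=\Theta(x,x)$. For every architecture and every $k\ge2$,
$$c\beta_2\le\operatorname{Var}\Theta\le K\beta_2,\qquad c\beta_k\le\mathbb E\operatorname{Tr}H^{2k}\le K\beta_k .$$

**Corollary 2.** Under the same assumptions, consider a sequence of architectures of bounded depth, indexed by $n\to\infty$.

1. If (1) holds for all correlation functions, then $n_*\ge n^{1-o(1)}$.
2. $\operatorname{Var}\Theta\to0$ if and only if $n_*\to\infty$.
3. $(\Theta-\mathbb E\Theta)/\sqrt{\operatorname{Var}\Theta}$ converges in law to a standard Gaussian if and only if $n_*^2\beta_2\to\infty$.

By Corollary 1 and part 1, $n_*$ is a valid width, and no valid width exceeds it by a power. Theorem 2 and Corollary 2 are proved in Appendix B.

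### 2.3 Examples

Each network in Table 1 has $d$ hidden layers and a readout connected to the whole last layer.

| Architecture | $n_*$ | $\beta_2$ | $\beta_3$ |
|---|---|---|---|
| Fully connected, widths $n_l$ | $\min_l n_l$ | $\sum_l n_l^{-1}$ | $\sum_l n_l^{-2}$ |
| $n$ units per layer, 2-regular connections between hidden layers | $n$ | $d/n$ | $d/n^2$ |
| Power law, $\frac13<\alpha<\frac12$ | $\asymp n^{1-\alpha}$ | $\asymp n^{-1}$ | $\asymp n^{-3(1-\alpha)}$ |
| Power law, $\frac12<\alpha<1$ | $\asymp n^{1-\alpha}$ | $\asymp n^{-2(1-\alpha)}$ | $\asymp n^{-3(1-\alpha)}$ |

*Table 1. In the first two rows each unit divides its variance equally among its edges. In the last two the network is fully connected of width $n$, and $p_{vu}\propto i^{-\alpha}$ when $u$ is the $i$-th unit of a hidden layer.*

The sparse network in the second row has the same $\beta_k$ as a fully connected network of width $n$, with only $O(n)$ hidden-to-hidden weights. In the last row the variance of the kernel vanishes, but its fluctuations are not Gaussian.

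## 3 Applications to kernel evolution

Fix a training set $(x_b,y_b)_{b\le M}$ with bounded labels, and the loss $\frac12\sum_b r_b^2$ with $r_b=f(x_b)-y_b$. Constants may now also depend on $M$, the label bound, the learning rate and the training time. Under gradient flow,
$$\frac{d\Theta(x,x')}{dt}=-\sum_b r_b\,O_3(x,x',x_b),\qquad O_3(x,x',x'')=\nabla\Theta(x,x')\cdot\nabla f(x'') .$$
The function $O_3$, introduced in [1], is a sum of two clusters of size 3. Theorem 1 therefore gives
$$\mathbb E\,O_3^2\le K\beta_3. \tag{4}$$

**Theorem 3.** Write $\Theta_t$ for $\Theta(x,x')$ at training time $t$.

1. For gradient flow, given $T$ and $\epsilon>0$ there is a $K$ such that, with probability at least $1-\epsilon-K\sqrt{\beta_2}$,
$$\sup_{t\le T}|\Theta_t-\Theta_0|\le K\sqrt{\beta_3}.$$
2. If $\sigma$ is a polynomial, then after $t$ steps of stochastic gradient descent with any fixed sequence of batches,
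$$|\mathbb E[\Theta_t-\Theta_0]|\le K\beta_2,\qquad \mathbb E(\Theta_t-\Theta_0)^2\le K\beta_3 .$$
3. If $\sigma(z)=z$ and all $x_u=1$, then $\mathbb E\,O_3(x,x,x)^2\ge\beta_3$. Thus (4) is sharp on every graph.

The proof is in Appendix C. It does not assume that the kernel is analytic in time.

By Cauchy–Schwarz and (3), $\beta_2\le\sqrt{d\beta_3}\le d/n_*$. For a uniform network these three quantities have the same order, and both bounds in part 2 express the $1/n$ law of [1]. In the third row of Table 1 they separate. There the mean change of the kernel is $O(1/n)$, while for linear activation the root mean square of $O_3$ has the larger order $n^{-3(1-\alpha)/2}$.

## 4 Feynman diagrams for multilinear models

Weight sharing removes the independence behind Theorem 1. For linear activations it can be handled in full generality. Split the parameters into $q\ge2$ blocks and consider
$$f(x)=\langle A(x),\theta^1\otimes\cdots\otimes\theta^q\rangle ,$$
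where the Euclidean norm of the tensor $A(x)$ is at most 1 for all inputs under consideration. For a non-empty proper subset $I\subset\{1,\dots,q\}$, let $A_I(x)$ be the matrix whose rows are indexed by the blocks in $I$ and whose columns are indexed by the rest. Define
$$n_*^{-1}=\sup_{x,I}\|A_I(x)\|_{\rm op}^2 . \tag{5}$$
In this section indices are contracted only with each other, as in [1].

**Theorem 4.** Every correlation function of a multilinear model satisfies $|C|\le Kn_*^{s_C}$, where $K$ depends only on $q$ and the contraction pattern. Conversely, for each $k\ge2$ there is a cluster $F$ of size $2k$ with $\sup_x\mathbb EF\ge n_*^{-k}$.

As before, it follows that (1) can hold for all correlation functions, uniformly in the inputs, only if $n_*\ge n^{1-o(1)}$.

*Proof.* We use the diagrams of [1]. A contracted pair of derivatives is a sum over blocks $l$. Each non-zero summand removes $\theta^l$ from two different tensors and identifies their $l$-th indices. Isserlis' theorem pairs the remaining copies of $\theta^l$. Hence $C$ is a sum of at most $K$ contractions of the tensors $A(x_a)$. Each is described by a graph on $m$ vertices whose edges of type $l$ form a perfect matching, for every $l$.

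Each connected component of such a graph has even size and is a union of clusters. So there are at most $n_e+n_o/2$ components, and it suffices to bound a component of size $2k$ by $n_*^{1-k}$.

A component has no cut vertex. Suppose that $v$ is one, and let $S$ be one of the pieces left after deleting it. Then $v$ has an edge of some type $l$ into $S$, and an edge of some type $l'$ into another piece. The edges of type $l$ match $S\cup\{v\}$ perfectly, so $|S|$ is odd. The edges of type $l'$ match $S$ perfectly, so $|S|$ is even, a contradiction.

The vertices of a connected graph without a cut vertex can be ordered so that each one, except the first and the last, has both an earlier and a later neighbor [11]. Contract the tensors in this order. The first is a vector of norm at most 1, and the last is a linear functional of norm at most 1. Each of the other $2k-2$ acts as a matrix $A_I\otimes\mathrm{Id}$ with $I$ non-empty and proper, which has norm at most $n_*^{-1/2}$. This proves the bound.

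For the converse, choose $I$ attaining the supremum in (5). View the deterministic tensor $\nabla^qf(x)$ as a matrix $B$ with $|I|$ row indices. It contains $A_I(x)$ as a submatrix, so the cluster $\operatorname{Tr}(BB^T)^k$ is at least $\|A_I(x)\|_{\rm op}^{2k}$. ∎

Bounding a graph sum by writing it as a product of operators is a device of Mingo and Speicher [12]. Related cumulant bounds for general Wiener chaos, where cut vertices do occur, are in [13].

Definitions 3 and (5) agree on a layered linear network with all inputs equal to 1. If $I$ separates the two weight blocks adjacent to a hidden layer, then $A_I$ is block diagonal, with one block of squared Euclidean norm $\pi(u)$ for each unit $u$ of that layer. These blocks have rank one when $I$ consists of all the weights above the layer.

With weight sharing the width can depend on the data. Take a one-channel linear network with circular convolutions of length $N$,
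$$f(x)=N^{-(q-1)/2}\langle\theta^q,\theta^{q-1}*\cdots*\theta^1*x\rangle,\qquad |x|=1 .$$
The unitary Fourier transform diagonalizes it, so every $A_I$ has singular values $|\hat x_\omega|$ and $n_*=1/\max_\omega|\hat x_\omega|^2$. The same network has width $N$ on an input with flat spectrum, and width at most 2 on a pure tone.

## 5 Discussion

The exponents of [1] do not rely on large in-degrees or on Gaussian pre-activations. They hold on any graph of bounded depth, with the width measured by how thinly the backward walk is spread. A general architecture has a whole sequence of small parameters $\beta_2,\beta_3,\dots$, which in the uniform case are all powers of $1/n$.

Two questions remain open. One is whether the constants can be made uniform in the depth under suitable conditions on $\sigma$. The other is whether a single notion of width covers non-linear activations and arbitrary weight sharing together.

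## A Proof of Theorem 1

### A.1 Replacing contractions by Gaussian directions

For each contracted pair $e$ of indices, take an independent standard Gaussian vector $\xi_e$ in parameter space. Let $Y_a$, for $a=1,\dots,m$, be the $a$-th tensor with $\xi_e$ inserted in each slot belonging to the pair $e$, and with $\theta$ inserted in each slot contracted with $\theta$. Then $F_i=\mathbb E_\xi\prod_{a\in F_i}Y_a$.

**Lemma 1.** $\kappa(F_1,\dots,F_j)=\kappa(Y_1,\dots,Y_m)$.

*Proof.* Different clusters use independent vectors $\xi_e$. Hence the left side equals the joint cumulant of the products $\prod_{a\in F_i}Y_a$. By the Leonov–Shiryaev formula [14], this is the sum of $\prod_{B\in\rho}\kappa(Y_a:a\in B)$ over those partitions $\rho$ of $\{1,\dots,m\}$ which, together with the partition into clusters, connect all indices.

If $e$ joins two different tensors $a,b$, the symmetry $\xi_e\to-\xi_e$ changes the signs of $Y_a$ and $Y_b$ and of no other $Y$. A block containing exactly one of $a,b$ therefore has zero cumulant. So in a non-zero summand every block is a union of clusters, and connectedness leaves only the partition with one block. ∎

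Let $\zeta_i$ be the vector inserted in slot $i$. For a subset $I$ of the slots of tensor $a$, let $z_v^{a,I}$ and $h_v^{a,I}$ be the mixed derivatives of $z_v(x_a)$ and $h_v(x_a)$ in the directions $(\zeta_i)_{i\in I}$. The product rule gives
$$z_v^{a,I}=\sum_u\sqrt{p_{vu}}\Big(w_{vu}h_u^{a,I}+\sum_{i\in I}(\zeta_i)_{vu}\,h_u^{a,I\setminus i}\Big).$$
Collect all the $z_v^{a,I}$ in a vector $Z_v$, whose dimension is at most $K$. For hidden $u$, the chain rule expresses each $h_u^{a,I}$ as a fixed tame function of $Z_u$. Collect $w_{vu}$ and the coordinates $(\xi_e)_{vu}$ in a standard Gaussian vector $\gamma_{vu}$. These vectors are independent across edges, and
$$Z_v=\sum_u\sqrt{p_{vu}}\,L_u\gamma_{vu}. \tag{6}$$
Here $L_u=L(Z_u)$ for hidden $u$, with $L$ a fixed tame matrix-valued function, and $L_u$ is a bounded deterministic matrix for an input $u$.

Given the $L_u$, the vector $Z_v$ is Gaussian with covariance $\sum_up_{vu}L_uL_u^T$. Jensen's inequality gives $\mathbb E|Z_v|^s\le K_s\max_u\mathbb E\|L_u\|^s$ for $s\ge2$, where $u$ ranges over the vertices read by $v$. By induction on the depth,
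$$\mathbb E|Z_v|^s\le K_s\quad\text{for all }v\text{ and }s. \tag{7}$$

The vector $Y$ is a part of $Z_o$. It is therefore conditionally centered Gaussian, and each entry of its conditional covariance $\Sigma$ is a bounded constant plus a sum $\sum_{u\in\mathcal U}p_{ou}\phi(Z_u)$ with $\phi$ tame. Expand the identity $\log\mathbb Ee^{it\cdot Y}=\log\mathbb Ee^{-t^T\Sigma t/2}$ at $t=0$. Odd cumulants vanish, and for $m=2k$,
$$\kappa(Y_1,\dots,Y_m)=\sum_{\text{pairings}}\kappa(\Sigma_{a_1b_1},\dots,\Sigma_{a_kb_k}).$$
The case $m=2$ follows from (7). The rest of Theorem 1 follows from the next statement.

**Proposition 1.** Let $k\ge2$ and $A_i=\sum_{u\in\mathcal U}p_{ou}\phi_i(Z_u)$, with $\phi_1,\dots,\phi_k$ fixed tame functions. Then $|\kappa(A_1,\dots,A_k)|\le K\beta_k$.

### A.2 A finite expansion of the cumulant

Let $R$ be a positive definite $k\times k$ matrix with unit diagonal. Take jointly Gaussian copies $\gamma^1,\dots,\gamma^k$ of the noise, with $\operatorname{Cov}(\gamma^i,\gamma^j)=R_{ij}\mathrm{Id}$, and put
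$$\Psi(R)=\mathbb E\prod_iA_i(\gamma^i).$$
We use the tree formula of Brydges–Kennedy and Abdesselam–Rivasseau [15, 16]. For tame functions $A_i$ of a standard Gaussian vector, it states that
$$\kappa(A_1,\dots,A_k)=\sum_{\mathcal T}\int_{[0,1)^{k-1}}\Big(\prod_{ij\in\mathcal T}\partial_{R_{ij}}\Big)\Psi\big(R(\mathcal T,s)\big)\,ds . \tag{8}$$
The sum is over trees on $\{1,\dots,k\}$, with one variable $s_e$ for each edge. For $i\ne j$, the entry $R_{ij}(\mathcal T,s)$ is the minimum of $s_e$ along the path from $i$ to $j$. This matrix is positive definite.

Let $Z_v^i$ be the solution of (6) with noise $\gamma^i$, and let $\mathbf Z_v=(Z_v^1,\dots,Z_v^k)$. Number the hidden units so that each reads only from inputs and earlier units. Given the earlier units, $\mathbf Z_v$ is centered Gaussian. The $(i,j)$ block of its covariance $\Sigma_v$ is
$$R_{ij}\Big(\Gamma_v+\sum_{u\in\mathcal U}p_{vu}L(Z_u^i)L(Z_u^j)^T\Big), \tag{9}$$
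where $\Gamma_v$ is a bounded deterministic matrix coming from the inputs.

Consider functions $\Phi$ that are tame in the variables $\mathbf Z_u$ and polynomial in $R$. Define operators recursively, starting from the last hidden unit. If $\lambda$ is a coordinate of some $\mathbf Z_u$, or an entry $R_{ij}$ with $i<j$, set
$$D_\lambda\Phi=\partial_\lambda\Phi+\frac12\sum_{v\in\mathcal U}\sum_{b,b'}(\partial_\lambda\Sigma_v^{bb'})\,D_{v,b}D_{v,b'}\Phi . \tag{10}$$
Here $b,b'$ run over the coordinates of $\mathbf Z_v$, and $D_{v,b}$ is the operator for the coordinate $\mathbf Z_{v,b}$. When $\lambda$ belongs to $\mathbf Z_u$, only units $v$ that read from $u$ contribute, so the recursion is well founded.

**Lemma 2.** $\partial_{R_{ij}}\mathbb E\Phi=\mathbb E\,D_{R_{ij}}\Phi$.

*Proof.* Let $\mathcal G_v$ integrate $\mathbf Z_v$ against $N(0,\Sigma_v)$. If $\lambda$ is a coordinate of an earlier unit or an entry of $R$, then
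$$\partial_\lambda\mathcal G_v\psi=\mathcal G_v\Big(\partial_\lambda\psi+\frac12\sum_{b,b'}(\partial_\lambda\Sigma_v^{bb'})\,\partial_{v,b}\partial_{v,b'}\psi\Big). \tag{11}$$
This follows by Gaussian interpolation between two covariance matrices, and does not require them to be invertible. Iterating (11) shows that $\mathcal G_v$ preserves tameness.

Let $Q_t$ integrate out all units after $t$, last unit first. We claim that if $\lambda$ is an entry of $R$ or a coordinate of a unit $u\le t$, then $\partial_\lambda Q_t\Phi$ equals $Q_t$ applied to the right side of (10), with the sum restricted to $v>t$.

This is trivial when $t$ is the last unit. If it holds for $t$, then in particular $\partial_{t,b}Q_t=Q_tD_{t,b}$. Apply (11) to $Q_{t-1}=\mathcal G_tQ_t$, and note that multiplication by $\partial_\lambda\Sigma_t$ commutes with $Q_t$. This adds the summand $v=t$ and proves the claim for $t-1$. The case $t=0$ is the lemma. ∎

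We now record which summands the operators (10) produce.

**Definition 4.** A *diagram* consists of hidden units $u_1,\dots,u_k$, not necessarily distinct, and a set $\mathcal E$ of edges between hidden units. Each edge of $\mathcal E$ must lie on a directed path in $\mathcal E$ that starts at some $u_i$. Let $S_i$ consist of $u_i$ and the units reachable from it in $\mathcal E$. The *weight* of the diagram is
$$\prod_ip_{ou_i}\prod_{e\in\mathcal E}p_e .$$
A *term* over the diagram is its weight times a function $\psi$ that depends on $Z_u^i$ only if $u\in S_i$, and on $R_{ij}$ only if $S_i\cap S_j\neq\emptyset$.

**Lemma 3.** Each operator $D_\lambda$ maps a term to a sum of terms, over diagrams with the same $u_1,\dots,u_k$ and possibly more edges. If $\lambda$ is a coordinate of $Z_u^i$, every resulting non-zero term has $u\in S_i$. If $\lambda=R_{ij}$, every resulting non-zero term has $S_i\cap S_j\ne\emptyset$.

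*Proof.* First let $\lambda$ be a coordinate of $Z_u^i$, and use induction from the last unit. For the summand $\partial_\lambda\Phi$ the claim holds by Definition 4.

In the other summands of (10), formula (9) shows that $b,b'$ belong to copy $i$ and to some copy $j$, in either order. By induction, every term of $D_{v,b}D_{v,b'}\Phi$ has $v\in S_i\cap S_j$. This term is multiplied by $p_{vu}R_{ij}$ and by a function of $Z_u^i,Z_u^j$. Add the edge $(v,u)$ to $\mathcal E$; if it is already present, absorb the extra factor $p_{vu}\le1$ into $\psi$. Now $u\in S_i\cap S_j$, so the product is a term of the required kind.

Next let $\lambda=R_{ij}$. The summand $\partial_\lambda\Phi$ is again covered by Definition 4. In the other summands $b,b'$ belong to copies $i$ and $j$, so $v\in S_i\cap S_j$ by the first part. The multiplier is a sum of an entry of $\Gamma_v$ and of factors attached to edges $(v,u)$, which we treat as before. ∎

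The product $\prod_iA_i(\gamma^i)$ is a sum of terms with $\mathcal E=\emptyset$. Apply the $k-1$ operators $D_{R_{ij}}$ with $ij\in\mathcal T$. Each $S_i$ is connected and can only grow. By Lemma 3, every surviving diagram is therefore *connected*, meaning that $\mathcal E$ connects the set $\bigcup_iS_i$ when orientations are ignored.

Each level of the recursion (10) moves one step along a directed path towards the output, and branches in two. So each summand arises from at most $k2^{d+1}$ elementary operations, each a differentiation or a multiplication. This has three consequences.

- The number of edges satisfies $|\mathcal E|\le K$.
- Each operation is specified by a unit or edge of the final diagram and by indices from bounded sets. Hence at most $K$ terms lie over any one diagram.
- Each $\psi$ is a sum of at most $K$ products of at most $K$ factors. The factors are bounded constants, entries of $R$, and derivatives of bounded order of the $\phi_i$ and of $L$. Hölder's inequality and (7) give $|\mathbb E\psi|\le K$.

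Combining these facts with (8) and Lemma 2,
$$|\kappa(A_1,\dots,A_k)|\le K\sum_{\substack{\text{connected diagrams}\\|\mathcal E|\le K}}\text{weight}. \tag{12}$$

### A.3 Counting connected diagrams

**Lemma 4.** Let $\mathcal T$ be a tree on $\{1,\dots,k\}$, and let $X^1,\dots,X^k$ be independent random vectors. Suppose that $X^i$ has a coordinate $X^i_e$ for each edge $e$ at $i$, with $\mathbb P(X_e^i=u)\le\pi(u)$ for all $u\in\mathcal U$. Then
$$\mathbb P\big(X_e^i=X_e^j\in\mathcal U\text{ for every }e=ij\in\mathcal T\big)\le\beta_k .$$

*Proof.* Write $\|g\|_r=(\sum_{u\in\mathcal U}\pi(u)g(u)^r)^{1/r}$ and $\Lambda=\|\pi\|_{k-1}$, so that $\Lambda^{k-1}=\beta_k$. Root $\mathcal T$ at 1, and let $k_i$ be the number of vertices in the subtree rooted at $i$. Working up from the leaves, define
$$G_i=\prod_{j\text{ child of }i}g_j(X^i_{ij}),\qquad g_i(u)=\mathbb E\big[1\{X^i_e=u\}\,G_i\big].$$
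Here $e$ joins $i$ to its parent, and $g_i=0$ outside $\mathcal U$. By independence, the probability in the lemma is $\mathbb EG_1$.

We claim that $\|g_i\|_{(k-1)/k_i}\le\Lambda^{k_i}$ for $i\ne1$. For a leaf this holds because $g_i\le\pi$. For any other vertex put $r=(k-1)/(k_i-1)\ge1$. The numbers $k_j$ of its children sum to $k_i-1$, so Hölder's inequality and induction give
$$(\mathbb EG_i^r)^{1/r}\le\prod_j\|g_j\|_{(k-1)/k_j}\le\Lambda^{k_i-1}. \tag{13}$$
For $i\neq1$, Hölder's inequality also gives $g_i(u)^r\le\pi(u)^{r-1}\mathbb E[1\{X_e^i=u\}G_i^r]$. Hence $\|g_i/\pi\|_r\le\Lambda^{k_i-1}$, and
$$\|g_i\|_{(k-1)/k_i}\le\|\pi\|_{k-1}\,\|g_i/\pi\|_r\le\Lambda^{k_i}.$$
This proves the claim. At the root $r=1$, and (13) gives $\mathbb EG_1\le\beta_k$. ∎

Take a connected diagram, and add $k$ labeled edges $(o,u_i)$ to it. For each of its hidden units, select one edge that ends there. Redirect every unselected edge to a new leaf. The result is a tree $\tau$ rooted at $o$, with $k$ branches and at most $K$ edges. It comes with a map to the architecture, which sends each new leaf to the original endpoint of its edge. The tree and the map determine the diagram.

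Now run a backward walk indexed by $\tau$. Each vertex takes an independent step from the position of its parent, and stays in place if the parent is at an input. The weight of the diagram is exactly the probability that this walk equals the given map. The $k$ branches are independent, and each vertex lands at a hidden unit $u$ with probability at most $\pi(u)$.

Since the diagram is connected, there is a spanning tree on the $k$ branches with the following property. For each of its edges $ij$, some vertex of branch $i$ and some vertex of branch $j$ land at the same hidden unit. There are at most $K$ choices of $\tau$, of the spanning tree, and of these vertices. For each choice, Lemma 4 bounds the total weight by $\beta_k$. Substitution in (12) proves Proposition 1, and with it Theorem 1. ∎

## B Lower bounds

**Proof of Theorem 2.** The upper bounds are cases of Theorem 1.

For the lower bounds, let $V=(w_{ov})$ be the readout weights and let $w'$ be all other weights. Define the matrix $J_{v\mu}=\sqrt{p_{ov}}\,\partial h_v/\partial w'_\mu$, which depends only on $w'$. Then
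$$\Theta=\sum_vp_{ov}h_v^2+V^TJJ^TV ,$$
and $J$ is a submatrix of $H$. Conditioning on $w'$ for the first inequality,
$$\operatorname{Var}\Theta\ge2\,\mathbb E\operatorname{Tr}(J^TJ)^2,\qquad\operatorname{Tr}H^{2k}\ge\operatorname{Tr}(J^TJ)^k. \tag{14}$$

Let $s_v=\sum_tp_{vt}h_t^2$ be the conditional variance of $z_v$, and let $g$ be a standard Gaussian. There is $c_0\in(0,1]$ such that, for every value $s$ that $s_v$ can take,
$$\mathbb E\sigma'(\sqrt sg)^2\ge c_0,\qquad\mathbb E[g^2\sigma'(\sqrt sg)^2]\ge c_0,\qquad\mathbb E\sigma(\sqrt sg)^2\ge c_0s . \tag{15}$$
On bounded intervals of $s$ this follows from continuity and $\sigma'(0)\ne0$, which settles the case of bounded $\sigma$. In the other case, Fatou's lemma controls the limit $s\to\infty$. The last inequality in (15) and induction on the depth give $\mathbb Es_u\ge c_0^{d}$ for every hidden unit.

Fix a hidden unit $u$. Let $a_u$ be the vector supported on the weights $w_{ut}$, with entries $\sqrt{p_{ut}}h_t/\sqrt{s_u}$, and let $a_u=0$ if $s_u=0$. The non-zero vectors $a_u$ are orthonormal, because their supports are disjoint. Denote the derivative in the direction $a_u$ by a dot. Then $\dot z_u=\sqrt{s_u}$, so
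$$\mathbb E\dot h_u^2=\mathbb E[s_u\sigma'(z_u)^2]\ge c_0^{d+1}.$$

For a later unit $v$, condition on the weights of all units before $v$. The pair $(z_v,\dot z_v)$ is then centered Gaussian. It can be written as $(\sqrt{s_v}g,\ \alpha g+\alpha'g')$, with $g,g'$ independent and $\alpha^2+\alpha'^2=\sum_tp_{vt}\dot h_t^2$. The cross term in $\mathbb E[\sigma'(z_v)^2\dot z_v^2]$ vanishes, and (15) gives
$$\mathbb E\dot h_v^2\ge c_0\sum_tp_{vt}\,\mathbb E\dot h_t^2 .$$
Iterating along all paths from $o$ to $u$,
$$\mathbb E|Ja_u|^2=\sum_vp_{ov}\mathbb E\dot h_v^2\ge c_0^{2d}\,\pi(u). \tag{16}$$
By orthonormality and Jensen's inequality,
$$\mathbb E\operatorname{Tr}(J^TJ)^k\ge\sum_u\mathbb E|Ja_u|^{2k}\ge c_0^{2dk}\beta_k .$$
Together with (14), this proves the theorem. ∎

**Proof of Corollary 2.** Applying (1) to $\mathbb E\operatorname{Tr}H^{2k}$ gives $n_*^{-k}\le K_kn^{1-k}$ for every $k\ge2$, which proves part 1. Part 2 follows from Theorem 2 and (3).

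For part 3, let $\tilde\Theta$ be the standardized kernel. By Theorems 1 and 2, its cumulant of order $k\ge3$ is at most
$$K\beta_k/\beta_2^{k/2}\le K(n_*^2\beta_2)^{1-k/2}$$
in absolute value. If $n_*^2\beta_2\to\infty$, the method of moments gives the Gaussian limit. In all cases $n_*^2\beta_2\ge1$, so every moment of $\tilde\Theta$ stays bounded. Convergence in law to a Gaussian would therefore imply $\mathbb E\tilde\Theta^{2j}\to(2j-1)!!$ for every $j$.

Suppose that $n_*^2\beta_2$ is bounded along a subsequence. Let $\mu$ be the top eigenvalue of $JJ^T$. By (16), $\mathbb E\mu\ge c/n_*\ge c_1\sqrt{\operatorname{Var}\Theta}$ along this subsequence, for some $c_1>0$.

Condition on $w'$ and on the part of $V$ orthogonal to a top eigenvector. Then $\Theta-\mathbb E\Theta=\mu g^2+b$ with $b$ fixed. Comparison with an independent copy gives
$$\mathbb E_g(\mu g^2+b)^{2j}\ge2^{-2j}\mu^{2j}\,\mathbb E(g^2-g'^2)^{2j}=\mu^{2j}\big((2j-1)!!\big)^2 .$$
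Thus $\mathbb E\tilde\Theta^{2j}\ge c_1^{2j}((2j-1)!!)^2$. For large $j$ this exceeds the Gaussian moment, so there is no Gaussian limit. ∎

## C Proof of Theorem 3

**Part 1.** We compare the law of the trained parameters with the initial Gaussian law, using the change of variables that underlies Cruzeiro's work on flows in Wiener space [17].

Write $f_b=f(x_b)$, and let $X=-\sum_br_b\nabla f_b$ be the velocity of gradient flow. The loss decreases at rate $|X|^2$, so the flow exists for all positive times and $|r(t)|\le|r(0)|$. With $\mathcal Nf=\theta\cdot\nabla f-\operatorname{Tr}\nabla^2f$, the Gaussian divergence of $X$ is
$$\delta:=\theta\cdot X-\operatorname{div}X=-\sum_br_b\,\mathcal Nf_b+\sum_b\Theta(x_b,x_b).$$
The time-$t$ flow map is injective. Hence Liouville's formula gives, for every measurable $G\ge0$,
$$\mathbb E\Big[G(\theta_t)\,e^{-\int_0^t\delta(\theta_s)ds}\Big]\le\mathbb EG(\theta_0). \tag{17}$$

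Let $Q$ range over the $2M$ functions $\mathcal Nf_a$ and $\Theta(x_a,x_a)$. Put $Q_b=\nabla f_b\cdot\nabla Q$, so that $dQ/dt=-\sum_br_bQ_b$. Each $Q$ is a combination of clusters of size 1 or 2, and each $Q_b$ is a combination of clusters of size 2 or 3. Theorem 1 gives
$$\mathbb Ef_b^2+\mathbb EQ^2+|\mathbb EQ_b|\le K,\qquad\operatorname{Var}Q_b\le K\beta_2 .$$

Choose $B\le K$ so that the event $\Omega$, on which $|r(0)|\le B$ and all $|Q(\theta_0)|\le B$, has probability at least $1-\epsilon/2$. Let
$$B'=B+1+TB\max_Q\sum_b|\mathbb EQ_b| .$$
Let $\tau$ be the first time at which some $|Q|$ reaches $B'$, or $T$ if that is earlier. On $\Omega$ we have $\delta\le K$ up to time $\tau$. So (17) implies
$$\mathbb E\Big[1_\Omega\int_0^\tau G(\theta_t)\,dt\Big]\le Te^{KT}\,\mathbb EG(\theta_0). \tag{18}$$

First take $G=\sum_{Q,b}|Q_b-\mathbb EQ_b|$, whose mean is at most $K\sqrt{\beta_2}$. By Markov's inequality, $B\int_0^\tau G\,dt<1$ on $\Omega$, outside an event of probability at most $K\sqrt{\beta_2}$. When this holds, integrating $dQ/dt$ shows that $|Q(\theta_t)|<B'$ for all $t\le\tau$. Hence $\tau=T$.

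Next take $G=\sum_b|O_3(x,x',x_b)|$, whose mean is at most $K\sqrt{\beta_3}$ by (4). On $\Omega\cap\{\tau=T\}$,
$$\sup_{t\le T}|\Theta_t-\Theta_0|\le B\int_0^\tau G(\theta_t)\,dt .$$
By (18) and Markov's inequality, this is at most $K\sqrt{\beta_3}$ outside a further event of probability $\epsilon/2$.

**Part 2.** We use the Taylor expansion of [1]. Since $f$ is a polynomial of degree at most $K$ in $\theta$, each derivative tensor after one step is a finite sum of derivative tensors before the step, contracted with copies of $-\eta\sum_br_b\nabla f_b$. So one step changes a cluster by a sum of strictly larger clusters, multiplied by residuals. By iteration, $\Theta_t-\Theta_0$ is a linear combination of at most $K$ products of clusters at initialization, with bounded coefficients. Each product contains a cluster of size at least 3.

Expand the expectation of such a product in cumulants. Every block contributes at most $K$. The block containing the large cluster either vanishes or has size at least 4, so it contributes at most $K\beta_2$.

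In the square there are two large clusters. If they lie in the same block, that block has size at least 6 and contributes at most $K\beta_3$. Otherwise their two blocks together contribute at most $K\beta_2^2\le Kd\beta_3$.

**Part 3.** Here $f$ and all its derivatives are polynomials in $\theta$ with non-negative coefficients. For two such polynomials, Isserlis' theorem gives $\mathbb E[PP']\ge\mathbb EP\,\mathbb EP'\ge0$.

Let $B_v=\partial f/\partial z_v$, with $B_o=1$ and $\pi(o)=1$. Expanding in paths gives $\mathbb EB_v^2=\pi(v)$ and $\mathbb Eh_v^2=1$. In $O_3=2\nabla f^TH\nabla f$, keep only the entries of $H$ that couple a weight $w_{vu}$ to a weight $w_{ut}$. For a given hidden unit $u$, they contribute four times
$$P_u=\Big(\sum_vp_{vu}B_v^2\Big)\Big(\sum_tp_{ut}h_t^2\Big)h_uB_u .$$
The three factors $\sum_vp_{vu}B_v^2$, $\sum_tp_{ut}h_t^2$ and $h_u^2B_u^2$ have means $\pi(u)$, $1$ and at least $\pi(u)$. The positivity property therefore gives $\mathbb EP_u^2\ge\pi(u)^3$, and then $\mathbb EO_3^2\ge\sum_u\mathbb EP_u^2\ge\beta_3$. ∎
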